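\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assn}{Assumption}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Sg}{\boldsymbol{\Sigma}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\eI}{\epsilon^{\mathrm I}}
\newcommand{\eF}{\epsilon^{\mathrm F}}
\newcommand{\eU}{\epsilon^{\mathrm U}}
\newcommand{\SI}{S^{\mathrm I}}
\newcommand{\SF}{S^{\mathrm F}}
\newcommand{\Q}{\overline{\Phi}}

\begin{document}

\title{\Large\bf The price of ignoring the covariance matrix\\ in multi-sample $U$-classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
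\maketitle

\begin{abstract}
The $U$-classifier of Ahmad and Pavlenko makes no use of the covariance matrix. For two populations, its loss against Fisher's rule is governed by the Kantorovich constant $2\sqrt\kappa/(1+\kappa)$, where $\kappa$ is the condition number. The loss is studied here for $g$ populations with arbitrary means in any dimension. Under normality, the exact worst-case error exponent of a population is obtained as a function of $\kappa$, $g$ and Fisher's error. A new constant, $4/(\kappa+3)$, takes over when $g$ is large. It gives the sharp threshold $g^{-(\kappa-1)/4}$ below which Fisher's error must lie to guarantee that the population is classified consistently. The loss is also measured as a shrinkage of the means. On this scale the Kantorovich bound is false from four populations on. The best factor has order $\kappa^{-(g-2)/(g-1)}$ for every $g\ge3$ and tends to $1/\kappa$ as $g\to\infty$, and the factor $1/\kappa$ is valid for all unimodal elliptical distributions.
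\end{abstract}

\section{Introduction}\label{sec:intro}

Worst-case comparisons between the multi-sample $U$-classifier and Fisher's rule are derived. Let $\x_{ik}\in\mathbb R^p$, $k=1,\dots,n_i$, be independent observations from populations $\pi_i$ with means $\bmu_i$, $i=1,\dots,g$. Ahmad and Pavlenko (2016) assign a new observation $\x_0$ to the population with the largest score
\begin{equation}\label{eq:U}
A_{0i}=\frac1p\x_0'\overline\x_i-\frac12U_{n_i},\qquad
U_{n_i}=\frac{1}{pn_i(n_i-1)}\sum_{k\ne r}\x_{ik}'\x_{ir};
\end{equation}
see also Chan and Hall (2009) and Aoshima and Yata (2014). The rule can be used when $p\gg n_i$ because it leaves out the covariance matrix. To assess what this costs, they pass to the ideal classifier, in which the means are known. Following Bickel and Levina (2004), they bound its error by the Kantorovich inequality when $g=2$. They then extend the classifier to $g$ populations, but not the bound. We ask what the bound becomes.

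The two-sample argument works because the error is a function of one Rayleigh quotient. For $g>2$ it is the probability of leaving a polyhedron, and removing the covariance matrix changes the angles between the faces as well as their distances. Treating each face separately gives a bound that is not sharp.

Existing work addresses other aspects of the problem. Dobriban and Wager (2018) refine the two-sample comparison for randomly oriented means. Abramovich and Pensky (2019) allow $g\to\infty$ and give conditions on the smallest Mahalanobis distance for successful classification. Thrampoulidis et al.\ (2020) compute limiting errors of linear multi-class rules for a given configuration of means. In information theory the Euclidean rule is a mismatched decoder, and its rates and exponents are known for random ensembles of means (Merhav et al., 1994; Lapidoth, 1996; Merhav, 2019). We know of no earlier sharp comparison of the two rules that holds for every configuration with $g>2$.

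Sec.~\ref{sec:setup} fixes the notation and gives two forms of the two-sample bound. The first, in terms of error probabilities, is extended in Sec.~\ref{sec:prob}. The second, in terms of the separation of the means, is extended in Sec.~\ref{sec:sep}. The proofs are collected in the appendix.

\section{The multi-sample set-up}\label{sec:setup}

\subsection{Model and classifiers}

An observation from $\pi_i$ is written as $\bmu_i+\Sg^{1/2}\z$. The first assumption below is in force throughout, and the second everywhere except in Theorem~\ref{thm:sep}(i) and Lemma~\ref{lem:contr}(i).

\begin{assn}\label{as:1}
The means are distinct, $\Sg>0$ and $\lambda_{\max}(\Sg)/\lambda_{\min}(\Sg)\le\kappa$, where $\kappa>1$.
\end{assn}
\begin{assn}\label{as:2}
$\z\sim\mathcal N_p(\mathbf 0,\Id)$.
\end{assn}

The ideal classifier replaces $\overline\x_i$ and $U_{n_i}$ in (\ref{eq:U}) by their expectations, so it chooses the nearest mean in Euclidean distance. Fisher's rule chooses the nearest mean in Mahalanobis distance. For $\x_0\in\pi_i$, let $\eI_i$, $\eF_i$ and $\eU_i$ be the misclassification probabilities of the ideal classifier, of Fisher's rule and of (\ref{eq:U}), the last averaged over the training samples. The total errors $\eI$ and $\eF$ are the averages over $i$. Fisher's rule minimizes the total error.

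The errors do not change with the unit of measurement, so we take $\Id\le\Sg\le\kappa\Id$. Put $\ba_j=\Sg^{-1/2}\bmu_j$ and $\ba_{ij}=\ba_j-\ba_i$. Then $1-\eI_i$ and $1-\eF_i$ are the probabilities of the polyhedra
\begin{align*}
C^{\mathrm I}_i&=\{\z:\ \z'\Sg\ba_{ij}\le\ba_{ij}'\Sg\ba_{ij}/2\text{ for all }j\},\\
C^{\mathrm F}_i&=\{\z:\ \z'\ba_{ij}\le\|\ba_{ij}\|^2/2\text{ for all }j\}.
\end{align*}

\subsection{Two forms of the two-sample bound}

The Kantorovich inequality states that
\begin{equation}\label{eq:kant}
\ba'\Sg\ba\ge q\,\|\ba\|\,\|\Sg\ba\|,\qquad q=\frac{2\sqrt\kappa}{1+\kappa}.
\end{equation}
For $g=2$ it gives the equivalent sharp bounds
\begin{equation}\label{eq:two}
\eI\le\Phi\{q\,\Phi^{-1}(\eF)\}\qquad\text{and}\qquad\eI(\bmu)\le\eF(q\bmu),
\end{equation}
where $q\bmu$ means that every mean is multiplied by $q$ while $\Sg$ is kept. The first form says that a fraction $q^2$ of Fisher's error exponent is retained. The second says that ignoring $\Sg$ does no more harm than shrinking the means by $q$.

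For general $g$ and $\eF_i<1/2$, the union bound gives
\begin{equation}\label{eq:union}
\eI_i\le(g-1)\,\Phi\{q\,\Phi^{-1}(\eF_i)\}.
\end{equation}
This tends to zero if $\eF_i\le g^{-b}$ with $b>1/q^2$, a condition that stays restrictive even as $\kappa\to1$.

\section{Misclassification probabilities}\label{sec:prob}

The next three subsections treat the error of one population under the ideal classifier, the same error under the estimated classifier, and the total error.

\subsection{The error of one population}

The ratio $\eF_i/(g-1)$ is the average off-diagonal entry in the $i$th row of the confusion matrix. The following theorem, proved in Appendix~\ref{pf:1}, compares these averages with a constant free of $g$ and $p$.

\begin{thm}\label{thm:finite}
There is a constant $C_\kappa$, depending only on $\kappa$, such that for all $p$, $g$, all means and every $i$,
\[
\frac{\eI_i}{g-1}\le C_\kappa\left(\frac{\eF_i}{g-1}\right)^{4/(\kappa+3)}\left(1+\log\frac{g-1}{\eF_i}\right)^{3/2}.
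\]
\end{thm}

To describe the worst case completely, consider a sequence of problems with $\kappa$ fixed and one population $\pi_i$ selected in each, such that
\begin{equation}\label{eq:R}
\eF_i\to0,\qquad\frac{\log g}{\log(1/\eF_i)}\to R\in[0,\infty).
\end{equation}
No condition is placed on $p$. Let
\[
s=\sqrt{1+R},\qquad s_1=\frac{\kappa^2+2\kappa-1}{\kappa^2+1},\qquad s_2=\frac{\kappa+3}{\kappa+1},
\]
and define the continuous, non-increasing function
\begin{equation}\label{eq:eta}
\eta_\kappa(R)=\begin{cases}
\kappa(1+s)(\kappa+2-\kappa s)/(\kappa+1)^2,&1\le s\le s_1,\\[2pt]
\{\kappa+1-(\kappa-1)s\}^2/4,&s_1\le s\le s_2,\\[2pt]
\{4-(\kappa-1)R\}_+/(\kappa+3),&s\ge s_2.
\end{cases}
\end{equation}
Our main result is proved in Appendix~\ref{pf:2}.

\begin{thm}\label{thm:exact}
Every sequence satisfying (\ref{eq:R}) has
\begin{equation}\label{eq:exact}
\liminf\frac{\log\eI_i}{\log\eF_i}\ge\eta_\kappa(R).
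\end{equation}
For every $\kappa>1$ and $R\ge0$, there is such a sequence along which the ratio converges to $\eta_\kappa(R)$. If $R>4/(\kappa-1)$, it can be chosen with $\eI_i\to1$.
\end{thm}

The Kantorovich exponent is the endpoint $\eta_\kappa(0)=q^2$, and it fails for every $R>0$. The union bound gives only $(q^2-R)_+$. For $\kappa=3$, for example, it is void at $R=5/4$, where the true exponent is $1/4$. The third branch shows that the power in Theorem~\ref{thm:finite} cannot be increased. It also gives a sharp threshold: as $g\to\infty$, the condition $\eF_i\le g^{-b}$ forces $\eI_i\to0$ if $b>(\kappa-1)/4$, and is compatible with $\eI_i\to1$ if $b<(\kappa-1)/4$.

The proof divides the error region of the ideal classifier according to the population chosen, and translates the pieces into the error region of Fisher's rule. The translations are selected so that the pieces stay disjoint. Their probabilities therefore add, and this is the gain over (\ref{eq:union}).

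\subsection{The estimated classifier}

The next theorem, proved in Appendix~\ref{pf:3}, transfers the result to (\ref{eq:U}). Its condition allows $p/n\to\infty$.

\begin{thm}\label{thm:sample}
Let (\ref{eq:R}) hold, $n=\min_jn_j\to\infty$ and $p=o\{n\log(1/\eF_i)\}$. Then (\ref{eq:exact}) holds with $\eU_i$ in place of $\eI_i$, and $\eta_\kappa(R)$ is again the best constant.
\end{thm}

\subsection{The total error}

In the extremal sequences of Theorem~\ref{thm:exact}, the competitors of $\pi_i$ may be hard to tell apart, so the total error needs separate treatment. Let $b^*(\kappa)$ be the infimum of those $b$ for which $\eF\le g^{-b}$ implies $\eI\to0$ along every sequence with $g\to\infty$. The following is proved in Appendix~\ref{pf:4}.

\begin{thm}\label{thm:total}
For every $\kappa>1$,
\[
\max\left\{\Big(\frac{\kappa-1}{\kappa+1}\Big)^2,\ \frac{\kappa-1}4-\frac38\right\}\le b^*(\kappa)\le\min\left\{(\sqrt\kappa-1)^2,\ \frac{\kappa-1}4\right\}.
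\]
For every $b>0$ below the left side, there are means at equal pairwise Mahalanobis distances for which $\eF\le g^{-b}$ and $\eI\to1$.
\end{thm}

Thus, however close $\kappa$ is to one, the ideal classifier can be almost always wrong where Fisher's rule is almost always right. The two bounds differ by at most $3/8$, and their ratio tends to one both as $\kappa\to1$ and as $\kappa\to\infty$. Table~\ref{tab} gives some values.

\begin{table}[h]\centering
\begin{tabular}{cccc}
\toprule
$\kappa$&Union bound&One population (exact)&Total error\\
\midrule
1.2&1.008&0.05&$[0.0082,\,0.0092]$\\
3&1.333&0.50&$[0.25,\,0.50]$\\
10&3.025&2.25&$[1.875,\,2.25]$\\
80&20.503&19.75&$[19.375,\,19.75]$\\
\bottomrule
\end{tabular}
\caption{Values of $b$ above which a Fisher error of $g^{-b}$ guarantees consistency of the ideal classifier.}\label{tab}
\end{table}

\section{Loss of separation}\label{sec:sep}

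We turn to the second form of (\ref{eq:two}). Let $q_g(\kappa)$ be the supremum of all $c$ such that $\eI(\bmu)\le\eF(c\bmu)$ for all configurations of $g$ normal populations, in all dimensions, that satisfy Assumption~\ref{as:1}. Then $q_2(\kappa)=q$. The following theorem is proved in Appendix~\ref{pf:5}.

\begin{thm}\label{thm:sep}
(i) Let $\z$ have a density $h(\|\z\|^2)$ with $h$ non-increasing. Then, for all $p$, $g$ and all means,
\[
\eI(\bmu)\le\eF(\bmu/\kappa).
\]
(ii) This factor is the best possible: $\lim_{g\to\infty}q_g(\kappa)=1/\kappa$.

\noindent(iii) For every $g\ge3$, there are positive constants $c_g$, $C_g$ such that, for all $\kappa>1$,
\[
c_g\,\kappa^{-(g-2)/(g-1)}\le q_g(\kappa)\le C_g\,\kappa^{-(g-2)/(g-1)}.
\]
\end{thm}

Part (i) needs no moments, with $\Sg$ read as a scatter matrix, and covers all multivariate $t$ distributions. By part (iii), the order $\kappa^{-1/2}$ of the Kantorovich constant survives for three populations. For four it is $\kappa^{-2/3}$, so the second bound in (\ref{eq:two}) fails even if $q$ is multiplied by a small constant.

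The examples for (ii) and (iii) have means close together, and both errors are then near that of guessing. Under normality, conceding a factor of two in the error restores the order $\kappa^{-1/2}$ for all $g$; see Lemma~\ref{lem:contr}(ii).

\section{Discussion and conclusions}

The cost of leaving the covariance matrix out of the $U$-classifier depends on the number of populations. For the error of one population, the exact worst-case exponent is (\ref{eq:eta}). As a shrinkage of the means, the sharp factor is $2\sqrt\kappa/(1+\kappa)$ for two populations and $1/\kappa$ in the limit of many.

The results on the ideal classifier apply equally to the independence rule of Bickel and Levina (2004) with known parameters, where $\kappa$ now bounds the condition number of the correlation matrix. The bounds follow by standardizing the variables. The examples carry over because any $\Sg$ can be rotated to have a constant diagonal.

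We have not determined the exact value of $b^*(\kappa)$, nor whether $q_3(\kappa)=q$. Unequal covariance matrices, for which Fisher's rule is no longer the benchmark, are not treated.

\appendix

\section{Auxiliary Results}

Write $\Q=1-\Phi$. Since Mills' ratio is decreasing,
\begin{equation}\label{eq:mills}
\Q(\sqrt{u^2+v^2})\le e^{-v^2/2}\,\Q(u),\qquad u\ge0.
\end{equation}
Let $Z_m$ be the maximum of $m$ independent standard normal variables. Then $Z_m/\sqrt{2\log m}\to1$ in $L^1$, and Jensen's inequality gives
\begin{equation}\label{eq:max}
\E\, e^{t\lambda Z_m}\le(me^{\lambda^2/2})^t,\qquad0<t\le1.
\end{equation}
We use two classical inequalities. For convex sets $A,B$, $0<c<1$ and the standard normal measure $\Pb$, Ehrhard (1983) proved
\[
\Phi^{-1}\{\Pb(cA+(1-c)B)\}\ge c\,\Phi^{-1}\{\Pb(A)\}+(1-c)\,\Phi^{-1}\{\Pb(B)\}.
\]
By Anderson (1955), the centred normal probability of a symmetric convex set does not increase when the covariance matrix increases.

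Our examples are built from planes on which $\Sg=\mathrm{diag}(1,\kappa)$, so that $\Sg^2=(1+\kappa)\Sg-\kappa\Id$. For every $\sigma\in[1,\kappa]$, such a plane contains a unit vector $\bu$ with
\begin{equation}\label{eq:type}
\|\Sg\bu\|=\sigma,\qquad\bu'\Sg\bu=(\sigma^2+\kappa)/(1+\kappa).
\end{equation}
We call it a vector of type $\sigma$.

The first lemma rests on the injectivity of monotone displacements, familiar from optimal transport (McCann, 1997).

\begin{lem}\label{lem:shift}
Let $J(\z)$ be the first maximizer of finitely many affine functions $\z'\bb_j-c_j$. Let $G$ be a symmetric positive semidefinite matrix and $\mathbf d=G\bb_{J(\z)}$. Then, for measurable $f\ge0$,
\[
\E\big[f(\z+\mathbf d)\exp(-\z'\mathbf d-\|\mathbf d\|^2/2)\big]\le\E f(\z).
\]
\end{lem}
\begin{proof}
Suppose that $J(\z)=j$, $J(\z^*)=k$ and $\z+G\bb_j=\z^*+G\bb_k$. By the definition of $J$,
\[
0\le(\z-\z^*)'(\bb_j-\bb_k)=-(\bb_j-\bb_k)'G(\bb_j-\bb_k).
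\]
Hence $G\bb_j=G\bb_k$ and $\z=\z^*$. The sets $\{J=j\}+G\bb_j$ are therefore disjoint. By a change of variables, the left side is the normal integral of $f$ over their union.
\end{proof}

For a configuration $\ba=(\ba_1,\dots,\ba_g)$, let $\SI(\ba)=g(1-\eI)$ and $\SF(\ba)=g(1-\eF)$. Part (i) of the next lemma is an elementary case of the Kneser--Poulsen property (Csik\'os, 1998). Under normality it also follows from the comparison theorem of Mourtada (2023).

\begin{lem}\label{lem:contr}
(i) Let $\z$ be as in Theorem~\ref{thm:sep}(i). If $G$ is symmetric and $0<G\le\Id$, then $\SF(G\ba)\le\SF(\ba)$.

\noindent(ii) Under normality, $\eI(\bmu)\le2\eF(\bmu/\sqrt\kappa)$.
\end{lem}
\begin{proof}
(i) We have $\SF(\ba)=\int\max_jh(\|\mathbf y-\ba_j\|^2)\,d\mathbf y$. By level sets, it suffices to treat the volume of a union of balls with centres $\ba_j$. Contract one eigendirection of $G$ at a time, and cut the union by lines in that direction. It remains to show that the length of $\bigcup_j[cy_j-r_j,cy_j+r_j]$ is non-decreasing in $c>0$. This length is continuous and piecewise linear. Each component has the form $[cy_j-r_j,cy_l+r_l]$, where $y_l\ge y_j$ because it contains the $j$th and $l$th intervals. So all slopes are non-negative.

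(ii) Let $V=\Sg^{1/2}C_i^{\mathrm I}$. Anderson's inequality gives
\[
\eI_i\le\Pb\{\Sg^{1/2}\z\notin V\cap(-V)\}\le\Pb\{\sqrt\kappa\,\z\notin V\cap(-V)\}\le2\Pb(\sqrt\kappa\,\z\notin V).
\]
The last probability is Fisher's error for population $i$ in the configuration $\Sg^{1/2}\ba/\sqrt\kappa$. Average over $i$ and apply (i) with $G=\Sg^{-1/2}$.
\end{proof}

\section{Main Proofs}

In Secs.~\ref{pf:1}--\ref{pf:3}, the mean of the selected population is placed at the origin, and the others are numbered $1,\dots,m$, where $m=g-1$. Put
\[
\ell_j(\z)=\z'\ba_j-\|\ba_j\|^2/2,\qquad\ell=\max_{j\le m}\ell_j,\qquad\epsilon=\eF_i=\Pb(\ell\ge0)=\Q(x),
\]
and $L=\sqrt{2\log m}$, $X=x^2+L^2$. Since $\Q(\|\ba_j\|/2)\le\epsilon$, and by (\ref{eq:mills}), we have for $x\ge1$
\begin{equation}\label{eq:basic}
\|\ba_j\|\ge2x,\qquad m\Q(\sqrt X)\le\epsilon,\qquad X\le2\log(m/\epsilon).
\end{equation}

\subsection{Proof of Theorem \ref{thm:finite}}\label{pf:1}

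We prove a more general inequality, which is also needed for Theorem~\ref{thm:exact}.

\begin{lem}\label{lem:key}
Let $x\ge1$, $K\ge1$, $0<t_1<1$ and $\tau=\tau(t)=(t+K-1)/(\kappa K)$. Suppose that
\begin{equation}\label{eq:cond}
\tau\le t\quad\text{and}\quad K\tau(1-\tau)\ge t(1-t)\qquad\text{for }t_1\le t\le1.
\end{equation}
Then, with $W=\E[e^{t_1\ell};\ell\ge0]$,
\[
\eI_i/m\le C_\kappa X^{3/2}(W/m)^{1/K}.
\]
If $\tau(t_1)=t_1$, then $W$ may be replaced by $\epsilon$.
\end{lem}

\begin{proof}
By (\ref{eq:kant}) and (\ref{eq:basic}), the indices with $\|\ba_j\|^2>4X/q^2$ contribute at most $\epsilon$ to $\eI_i$. Let $J$ be the first maximizer of $\z'\Sg\ba_j-\ba_j'\Sg\ba_j/2$ over the remaining indices, and write $\ba=\ba_J$. It remains to bound the probability of
\[
\mathcal A=\{\z'\Sg\ba>\ba'\Sg\ba/2\}.
\]

\emph{Step 1: a matrix inequality.} Let $\Pi=(\kappa\Id-\Sg)/(\kappa-1)$, so that $0\le\Pi\le\Id$. For $t_1\le t\le1$, put
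\[
M_t=(t-\tau)\Pi,\qquad N_t=t\Id-M_t,\qquad B_t=\Id-(1-\tau)\Pi.
\]
Direct calculation gives $N_t+(K-1)B_t=K\tau\Sg$. Moreover,
\begin{equation}\label{eq:matrix}
K\tau\Sg-N_t^2-(K-1)B_t^2\ge t(1-t)\Id.
\end{equation}
Indeed, the left side is a concave quadratic function of $\Sg$. At the eigenvalue $1$ it equals $K\tau(1-\tau)$, and at the eigenvalue $\kappa$ it equals $t(1-t)$.

For $t>1$, keep $\tau$, $N_t$ and $B_t$ at their values for $t=1$, and let $M_t=t\Id-N_1=M_1+(t-1)\Id$. In all cases $M_t\Sg^{-1}$ is symmetric and positive semidefinite. So Lemma~\ref{lem:shift}, with $\bb_j=\Sg\ba_j$, applies to the shift $\mathbf d=M_t\ba$.

\emph{Step 2: H\"older's inequality.} Let $\lambda(t)=\ell_J(\z+M_t\ba)=\ell_J(\z)+\ba'M_t\ba$, and define
\begin{align*}
F_t&=\exp\{t\lambda(t)-\z'M_t\ba-\|M_t\ba\|^2/2\}\\
&=\exp\{\z'N_t\ba-\|N_t\ba\|^2/2-t(1-t)\|\ba\|^2/2\},\\
H_t&=\exp\{\z'B_t\ba-\|B_t\ba\|^2/2\}.
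\end{align*}
Summing over the possible values of $J$ gives $\E H_t\le m$. On $\mathcal A$,
\[
2\log(F_tH_t^{K-1})\ge\ba'\{K\tau\Sg-N_t^2-(K-1)B_t^2-t(1-t)\Id\}\ba.
\]
By (\ref{eq:matrix}), the right side is non-negative for $t\le1$. For $t>1$ it is at least $t(t-1)\|\ba\|^2\ge4(t-1)$. In both cases $F_tH_t^{K-1}\ge e^{t-1}$ on $\mathcal A$. H\"older's inequality now gives, for every event $A\subset\mathcal A$,
\begin{equation}\label{eq:holder}
\Pb(A)/m\le\big(e^{1-t}\,\E[F_t;A]/m\big)^{1/K}.
\end{equation}

\emph{Step 3: stopping at Fisher's boundary.} The function $\lambda(t)$ is continuous and non-decreasing, with slope at most $\|\ba\|^2\le4X/q^2$. Let $t_k=t_1+(k-1)q^2/(4X)$, and let $k^*$ be the first index with $t_{k^*}\ge2+\sqrt X$. Then $k^*\le C_\kappa X^{3/2}$. For $k\le k^*$, let $A_k$ be the part of $\mathcal A$ on which $k$ is the first index with $\lambda(t_k)\ge0$.

For $k\ge2$ we have $0\le\lambda(t_k)\le1$ on $A_k$. Lemma~\ref{lem:shift} with $f=1\{\ell\ge0\}$ gives $\E[F_{t_k};A_k]\le e^{t_k}\epsilon$. By (\ref{eq:holder}), $\Pb(A_k)/m\le(e\epsilon/m)^{1/K}$.

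For $k=1$, the same lemma with $f=e^{t_1\ell}1\{\ell\ge0\}$ gives $\E[F_{t_1};A_1]\le W$, so that $\Pb(A_1)/m\le(eW/m)^{1/K}$. If $\tau(t_1)=t_1$, then $M_{t_1}=0$ and simply $\Pb(A_1)\le\epsilon$.

On the rest of $\mathcal A$ we have $\lambda(t_{k^*})<0$. As $M_t\ge(t-1)\Id$, this implies
\[
\z'\ba/\|\ba\|<-(t_{k^*}-3/2)\|\ba\|\le-\sqrt X,
\]
which has probability at most $m\Q(\sqrt X)\le\epsilon$. Add these bounds and use $\epsilon/m\le(\epsilon/m)^{1/K}$ and $\epsilon\le W$.
\end{proof}

To check (\ref{eq:cond}), note that $t-\tau$ increases with $t$ and that $1-t=K(1-\kappa\tau)$. For $t<1$, the quantity $v=\tau/(1-\kappa\tau)$ also increases with $t$, and
\begin{equation}\label{eq:ident}
K\tau(1-\tau)-t(1-t)=K(1-\kappa\tau)^2\{K-1-(\kappa-1)v(1-v)\}.
\end{equation}
Take $K=(\kappa+3)/4$ and $t_1=1/(\kappa+4)$. Then $\tau(t_1)=t_1$, and (\ref{eq:ident}) is non-negative because $v(1-v)\le1/4$. Lemma~\ref{lem:key} and (\ref{eq:basic}) prove the theorem for $x\ge1$. For $x<1$ it holds as soon as $C_\kappa\ge1/\Q(1)$.\qed

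\subsection{Proof of Theorem \ref{thm:exact}}\label{pf:2}

\emph{The bound.} Under (\ref{eq:R}), $x^2\sim2\log(1/\epsilon)$ and $L^2/x^2\to R$. The third branch of (\ref{eq:eta}) follows from Theorem~\ref{thm:finite}. For the other two we estimate $W$.

Let $r=x+\sqrt X$, so that $2xr=r^2-L^2$, and let $u_0=(r^2+L^2)/2=r(r-x)$. For $u>0$,
\[
\Pb(\ell>u)\le\sum_j\Q(u/\|\ba_j\|+\|\ba_j\|/2)\le m\Q(\sqrt{2u})\le me^{-u}.
\]
By (\ref{eq:mills}), this also gives $\Pb(\ell>u_0)\le\Q(r)$. Since $\ell$ is convex, Ehrhard's inequality shows that $\Phi^{-1}\{\Pb(\ell\le u)\}$ is concave in $u$. It equals $x$ at $0$ and is at least $r$ at $u_0$. Hence, for $0\le u\le u_0$,
\[
e^{t_1u}\Pb(\ell>u)\le\exp\{t_1u-(x+u/r)^2/2\}\le\exp(-t_1xr+t_1^2r^2/2).
\]
For $u\ge u_0$, the left side is at most $\exp\{t_1u_0-r^2/2-(1-t_1)(u-u_0)\}$. From $W=\epsilon+t_1\int_0^\infty e^{t_1u}\Pb(\ell>u)\,du$ we obtain
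\begin{equation}\label{eq:W}
\frac Wm\le\Big(1+u_0+\frac1{1-t_1}\Big)\exp\Big\{-\frac{(1-t_1)(L^2+t_1r^2)}2\Big\}.
\end{equation}

Now fix $\tau_1\in[1/(\kappa+2),1/(\kappa+1)]$, so that $v_1=\tau_1/(1-\kappa\tau_1)\in[1/2,1]$. Choose
\[
K=1+(\kappa-1)v_1(1-v_1),\qquad t_1=1-K(1-\kappa\tau_1).
\]
Then $\tau(t_1)=\tau_1$ and (\ref{eq:ident}) vanishes at $t_1$, which gives
\[
t_1=\tau_1(1-\tau_1)/(1-\kappa\tau_1)>\tau_1.
\]
Since $v(1-v)$ decreases for $v\ge1/2$, condition (\ref{eq:cond}) holds. Lemma~\ref{lem:key} and (\ref{eq:W}) yield
\[
2\log(1/\eI_i)\ge(1-\kappa\tau_1)(L^2+t_1r^2)-L^2-o(x^2).
\]
As $r/x\to1+s$, the lower limit in (\ref{eq:exact}) is at least
\[
\tau_1(1-\tau_1)(1+s)^2-\kappa\tau_1(s^2-1).
\]
The choice $\tau_1=1/(\kappa+1)$ gives the first branch. The second comes from
\[
\tau_1=\frac{\kappa+1-(\kappa-1)s}{2(1+s)},
\]
which decreases from $1/(\kappa+1)$ to $1/(\kappa+2)$ as $s$ runs from $s_1$ to $s_2$.

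\emph{Sharpness.} Let $s_0=\min(s,s_2)$, $\rho=1+s_0$ and $w=s_0^2-1$, so that $\rho^2-w=2\rho$. Define $c\in[0,1)$ by $(w+c)/(1-c)=R$; thus $c=0$ when $s\le s_2$. Put
\[
\sigma^2=\kappa\{1-(1+\kappa)w/\rho^2\}\ \text{ if }s\le s_1,\qquad\sigma=1\ \text{ otherwise}.
\]
In the first case $\sigma^2\in[1,\kappa]$. For $\nu\to\infty$, let $m_1=\lceil e^{c\nu^2/2}\rceil$ and $m_2=\lceil e^{w\nu^2/2}\rceil$, and take the competitors
\[
\nu(\rho\,\bu_k+\sqrt w\,\be_{kl}),\qquad k\le m_1,\ l\le m_2.
\]
Here the $\bu_k$ are vectors of type $\sigma$ in mutually orthogonal planes. The $\be_{kl}$ are orthonormal eigenvectors of $\Sg$ with eigenvalue $\kappa$, orthogonal to these planes. For either rule, the $m_1$ blocks cause errors independently.

Let $\xi$ be standard normal and independent of $Z_{m_2}$. One block causes an error of Fisher's rule with probability
\[
\Pb\{\rho\xi+\sqrt wZ_{m_2}>\nu(\rho^2+w)/2\}=e^{-\nu^2(1+o(1))/2}.
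\]
The lower estimate follows from $Z_{m_2}/\nu\to\sqrt w$ in probability. The upper one is Chernoff's bound with parameter $\nu/\rho$, using (\ref{eq:max}) with $t=1/\rho$ and $\lambda=\nu\sqrt w$. Hence $\eF_i=e^{-\nu^2(1-c+o(1))/2}$, and (\ref{eq:R}) holds.

By (\ref{eq:type}) and the same lower estimate, one block causes an error of the ideal classifier with probability
\[
\Pb\Big\{\rho\sigma\xi+\kappa\sqrt wZ_{m_2}>\frac\nu2\Big(\rho^2\frac{\sigma^2+\kappa}{1+\kappa}+\kappa w\Big)\Big\}\ge e^{-\nu^2(y^2+o(1))/2},
\]
where
\[
y=\frac1{2\rho\sigma}\Big(\rho^2\frac{\sigma^2+\kappa}{1+\kappa}-\kappa w\Big).
\]
For $s\le s_1$ we have $y=\rho\sigma/(1+\kappa)$. Otherwise $y=\{\kappa+1-(\kappa-1)s_0\}/2$. In both cases $y^2=\eta_\kappa(w)$. The upper limit of the ratio in (\ref{eq:exact}) is thus at most $(y^2-c)_+/(1-c)$, and $\eI_i\to1$ if $c>y^2$. This settles the case $s\le s_2$. For $s>s_2$ we have $y^2+w=4(1+w)/(\kappa+3)$, and therefore
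\[
\frac{y^2-c}{1-c}=\frac{4(1+R)}{\kappa+3}-R=\frac{4-(\kappa-1)R}{\kappa+3}.
\]
This gives the third branch and the last assertion.\qed

\subsection{Proof of Theorem \ref{thm:sample}}\label{pf:3}

Let $\be_{jk}=\x_{jk}-\bmu_j$, with average $\overline\be_j$. For every population, including the selected one,
\begin{gather*}
pA_{0j}=\x_0'\bmu_j-\|\bmu_j\|^2/2-\bmu_j'\overline\be_j+Q_j,\\
Q_j=\x_0'\overline\be_j-\frac1{2n_j(n_j-1)}\sum_{k\ne r}\be_{jk}'\be_{jr}.
\end{gather*}
Here $Q_j$ is a quadratic form in standard normal variables with matrix $D_j\otimes\Sg$, where $D_j$ has zero diagonal and squared Frobenius norm at most $1/n_j$. Fix $\delta\in(0,1)$. The Hanson--Wright inequality (Rudelson and Vershynin, 2013) gives, with an absolute constant $c>0$,
\[
\Pb(|Q_j|>\delta x^2/2)\le2\exp\Big\{-c\min\Big(\frac{\delta^2x^4n}{\kappa^2p},\frac{\delta x^2\sqrt n}\kappa\Big)\Big\}.
\]
Each competitor has $\|\bmu_j\|\ge\|\ba_j\|\ge2x$, so that
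\[
\Pb(|\bmu_j'\overline\be_j|>\delta\|\bmu_j\|^2/4)\le2\exp\{-\delta^2nx^2/(8\kappa)\}.
\]
Since $\log g=O(x^2)$, the union of all these events has probability $o(\epsilon)$. Outside it, an error of (\ref{eq:U}) implies $\x_0'\bmu_j\ge(1-\delta)\|\bmu_j\|^2/2$ for some competitor. Hence
\[
\eU_i\le\Pb\{\z\notin(1-\delta)C_i^{\mathrm I}\}+o(\epsilon).
\]

Write $C_i^{\mathrm I}=\{\z:\z'\bb_j\le\|\bb_j\|^2/2\text{ for all }j\}$, where $\bb_j$ is a positive multiple of $\Sg\ba_j$. Let $J$ be the first maximizer of $\z'\bb_j-(1-\delta)\|\bb_j\|^2/2$, and let $u=\z'\bb_J/\|\bb_J\|$. The event $u>\sqrt X$ has probability at most $\epsilon$. If $\z\notin(1-\delta)C_i^{\mathrm I}$, the shift $\mathbf d=\delta\bb_J/2$ takes $\z$ outside $C_i^{\mathrm I}$, and $\|\mathbf d\|\le\delta u/(1-\delta)$. Lemma~\ref{lem:shift} now gives
\[
\Pb\{\z\notin(1-\delta)C_i^{\mathrm I}\}\le\epsilon+\eI_i\exp\big[X\{(1-\delta)^{-2}-1\}/2\big].
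\]
Apply Theorem~\ref{thm:exact}, note that $\eta_\kappa\le1$, and let $\delta\to0$.

For a fixed configuration, $\eU_i\to\eI_i$ as $n\to\infty$. The examples of Sec.~\ref{pf:2}, with $n$ growing fast enough, therefore prove sharpness.\qed

\subsection{Proof of Theorem \ref{thm:total}}\label{pf:4}

\emph{Upper bounds.} Here let $L=\sqrt{2\log g}$. Suppose that $\eF\le g^{-b}$ and $0<b'<b$. By Markov's inequality, all but a vanishing fraction of the populations have $\eF_i\le g^{-b'}$. Call them good. If $b'>(\kappa-1)/4$, Theorem~\ref{thm:finite} gives $\eI_i\to0$ uniformly over the good populations.

Next let $b'>(\sqrt\kappa-1)^2$ and $c=\kappa^{-1/2}$. There are numbers $\psi_j$ such that every cell
\[
D_i=\{\z:\z'\ba_{ij}\le\psi_j-\psi_i\text{ for all }j\}
\]
has probability $1/g$ (Aurenhammer et al., 1998). To obtain them, minimize $\E\max_j(\z'\ba_j-\psi_j)+g^{-1}\sum_j\psi_j$, which is differentiable and, modulo a common constant in the $\psi_j$, coercive.

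For the means $c\bmu$, classify the standardized observation $\mathbf y=c\ba_i+\z$ by maximizing $\mathbf y'\ba_j-c\|\ba_j\|^2/2-(1-c)\psi_j$. Up to ties, this rule is correct whenever $\z\in cC_i^{\mathrm F}+(1-c)D_i$. By Ehrhard's inequality, it succeeds for a good population with probability at least
\[
\Phi\big[\{c\sqrt{b'}-(1-c)-o(1)\}L\big]\to1.
\]
Fisher's rule has no larger total error, so $\eF(c\bmu)\to0$. Lemma~\ref{lem:contr}(ii) gives $\eI\to0$.

\emph{Lower bounds.} Take $\ba_j=\rho L\bu_j$, with the $\bu_j$ in mutually orthogonal planes. Let $\lceil g/\log g\rceil$ of them have type $\sigma$ and the others type $1$. The means are equidistant, and $\eF=\Pb(Z_{g-1}-\xi>\rho L)$ with $\xi$ an independent standard normal variable. The union bound gives $\eF\le g^{1-\rho^2/2}$. For $1<\rho\le2$, Chernoff's bound and (\ref{eq:max}), with $\lambda=L$ and $t=\rho-1$, give $\eF\le g^{-(\rho-1)^2}$.

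For a population $i$ of type $1$, the maximum of $\z'\Sg\ba_{ij}$ over the $j$ of type $\sigma$ is $\{\rho\sigma+o_P(1)\}L^2$. For these $j$,
\[
\ba_{ij}'\Sg\ba_{ij}=\rho^2L^2(1+2\kappa+\sigma^2)/(1+\kappa).
\]
Thus $\eI\to1$ whenever $\rho<2\sigma(1+\kappa)/(1+2\kappa+\sigma^2)$. With $\sigma=\kappa$, we may take $\rho-1$ arbitrarily close to $(\kappa-1)/(\kappa+1)$, which gives the first bound. The second bound is positive only for $\kappa>5/2$. Then $\sigma=\sqrt{1+2\kappa}\le\kappa$ is allowed, and $\rho^2/2-1$ can be taken arbitrarily close to
\[
\frac{(1+\kappa)^2}{2(1+2\kappa)}-1=\frac{\kappa-1}4-\frac38+\frac1{8(1+2\kappa)}.
\]
This proves the second bound.\qed

\subsection{Proof of Theorem \ref{thm:sep}}\label{pf:5}

\emph{Part (i).} Since $\Sg^2\le\kappa\Sg$, the polyhedron $C_i^{\mathrm I}$ contains Fisher's polyhedron for the configuration $\Sg\ba/\kappa$. Together with Lemma~\ref{lem:contr}(i) for $G=\Sg^{-1}$, this gives
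\begin{equation}\label{eq:contain}
\SI(\ba)\ge\SF(\Sg\ba/\kappa)\ge\SF(\ba/\kappa).
\end{equation}

\emph{Part (ii).} Under normality,
\[
\SI(t\ba)=\E\exp(t\z'\ba_{J_t}-t^2\|\ba_{J_t}\|^2/2),
\]
where $J_t$ maximizes $\z'\Sg\ba_j-t\ba_j'\Sg\ba_j/2$. As $t\downarrow0$, dominated convergence gives $\SI(t\ba)=1+t\,\E\z'\ba_{J_0}+o(t)$. In the same way, $\SF(t\ba)=1+t\,\E\max_j\z'\ba_j+o(t)$. Hence, for every configuration,
\begin{equation}\label{eq:ratio}
q_g(\kappa)\le\frac{\E\,\z'\ba_{J_0}}{\E\max_j\z'\ba_j},\qquad J_0=\arg\max_j\z'\Sg\ba_j.
\end{equation}
Let $\be_1,\dots,\be_g$ be orthonormal eigenvectors of $\Sg$ and $\theta>1$. For $j\le g/2$, take the eigenvalue $1$ and $\ba_j=\be_j$. For $j>g/2$, take the eigenvalue $\kappa$ and $\ba_j=\theta\be_j/\kappa$. Then $\Pb(J_0>g/2)\to1$. The numerator in (\ref{eq:ratio}) is $\{\theta/\kappa+o(1)\}\sqrt{2\log g}$, and the denominator is at least $\{1+o(1)\}\sqrt{2\log g}$. Let $\theta\downarrow1$ and use part (i).

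\emph{Part (iii), upper bound.} Let $d=g-2$, $\theta=\kappa^{1/(g-1)}$ and $\beta=\theta/\kappa=\theta^{-d}$. Take $\Sg=\mathrm{diag}(\kappa\Id_d,1)$ and write $\z=(\bzeta,\xi)$. Let $\mathbf v_1,\dots,\mathbf v_{d+1}$ be the vertices of a regular simplex on the unit sphere of $\mathbb R^d$, so that $\max_j\bzeta'\mathbf v_j\ge\|\bzeta\|/d$. Put $\ba_j=(\beta\mathbf v_j,0)$ for $j<g$ and $\ba_g=(\mathbf 0,1)$. The denominator in (\ref{eq:ratio}) is at least $\E\xi_+$, and the numerator is at most
\[
\beta\,\E\|\bzeta\|+\E[\xi;\ \|\bzeta\|\le d\xi/\theta]\le C_g(\beta+\theta^{-d})=2C_g\beta.
\]

\emph{Part (iii), lower bound.} Below, $c_g$ is a positive constant depending only on $g$, which may change from line to line. We first show that any configuration of at most $g$ points, with diameter $\Delta=\max\|\ba_{ij}\|>0$, satisfies
\begin{equation}\label{eq:claim}
\SI\ge1+c_g\min(1,\beta\Delta).
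\end{equation}
Define $u\ge1$ by $u\Delta=\max\|\Sg\ba_{ij}\|$. Deleting points cannot increase $\SF$, so (\ref{eq:contain}) gives $\SI\ge2\Phi\{u\Delta/(2\kappa)\}$. This proves (\ref{eq:claim}) if $u\ge\theta$.

Let $u<\theta$. We may assume $\ba_1=\mathbf 0$ and $\ba_2=\Delta\be$ with $\|\be\|=1$. Then $\alpha_j=\be'\ba_j\in[0,\Delta]$. Let $V$ be the orthogonal complement of $\be$ in the span of the $\ba_j$, so that $\dim V\le d$. Let $\sigma\in[1,u]$ be the distance from $\Sg\be$ to $\Sg V$, and let $\bzeta$ be the projection of $\z$ on $\Sg V$. Then
\[
\z'\Sg\ba_j=w_j+\sigma\xi\alpha_j,\qquad w_j=\bzeta'\Sg\ba_j,
\]
where $\xi$ is standard normal and independent of $\bzeta$. Also $|w_j-w_l|\le u\Delta\|\bzeta\|$.

Condition on $\bzeta$. Divide the line into intervals $I_j$ according to which $j$ maximizes $w_j+y\alpha_j-\alpha_j^2/2$ at the point $y$. From left to right, the corresponding $\alpha_j$ increase from $0$ to $\Delta$. Since $\ba_{ij}'\Sg\ba_{ij}\ge(\alpha_j-\alpha_i)^2$, the event $\alpha_i+\sigma\xi\in I_i$ implies $\z\in C_i^{\mathrm I}$. The conditional probabilities of these events add up to
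\[
1+\sum\Pb\Big(\Big|\xi-\frac{w_j-w_l}{\sigma(\alpha_l-\alpha_j)}\Big|\le\frac{\alpha_l-\alpha_j}{2\sigma}\ \Big|\ \bzeta\Big),
\]
where the sum is over consecutive intervals $I_j,I_l$.

One consecutive pair has $\alpha_l-\alpha_j\ge\Delta/g$. Suppose that $\|\bzeta\|\le\max(\sigma,\Delta)/(2g^2u)$. For this pair, the interval for $\xi$ then has half-length at least $\Delta/(2g\sigma)$, and its midpoint is within $\max(1,\Delta/\sigma)/(2g)$ of zero. So it has probability at least $c_g\min(1,\Delta/\sigma)$. Averaging over $\bzeta$,
\[
\SI-1\ge c_g\min\Big\{1,\frac{\max(\sigma,\Delta)}u\Big\}^d\min\Big(1,\frac\Delta\sigma\Big)\ge c_g\min(1,\Delta u^{-d}).
\]
The last step uses $d\ge1$ and $1\le\sigma\le u$. As $u^{-d}>\beta$, this proves (\ref{eq:claim}).

Finally, choose $T=T_g$ such that $g^2\Q(y/2)\le\Q(y/4)$ for all $y\ge T$. In a given configuration, join $i$ and $j$ if $q\|\ba_{ij}\|<T$, and let $\ba^{(k)}$ be the connected components. Since $\beta\le\kappa^{-1/2}\le q$, their diameters satisfy $\beta\Delta_k\le gT$. Hence (\ref{eq:claim}) gives $\SI(\ba^{(k)})\ge1+c_g\beta\Delta_k$. The total variation distance between two normal distributions with identity covariance is at most the distance between their means, so $\SF(\gamma\ba^{(k)})\le1+g\gamma\Delta_k$. With $\gamma=\min(c_g/g,1/2)\beta$, therefore,
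\[
\SI(\ba^{(k)})\ge\SF(\gamma\ba^{(k)})\qquad\text{for all }k.
\]
If there is only one component, we are done. Otherwise let $D\ge T/q$ be the smallest distance between points of different components. Then
\[
\SI(\ba)\ge\sum_k\SI(\ba^{(k)})-g^2\Q(qD/2),\qquad
\SF(\gamma\ba)\le\sum_k\SF(\gamma\ba^{(k)})-2\Q(\gamma D/2).
\]
The first inequality is the union bound with (\ref{eq:kant}). For the second, recall that $\SF$ integrates the maximum of the densities, and that the minimum of two densities at distance $\gamma D$ integrates to $2\Q(\gamma D/2)$. Since $\gamma\le q/2$, the choice of $T$ gives $\SI(\ba)\ge\SF(\gamma\ba)$. Hence $q_g(\kappa)\ge\gamma$.\qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abramovich, F. and Pensky, M. (2019). Classification with many classes: challenges and pluses. \emph{J. Multivariate Anal.} 174. arXiv:1506.01567.
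\item Ahmad, M. R. and Pavlenko, T. (2016). A $U$-classifier for high-dimensional data under non-normality. arXiv:1608.00088.
\item Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.
\item Aoshima, M. and Yata, K. (2014). A distance-based, misclassification rate adjusted classifier for multiclass, high-dimensional data. \emph{Ann. Inst. Statist. Math.} 66, 983--1010.
\item Aurenhammer, F., Hoffmann, F. and Aronov, B. (1998). Minkowski-type theorems and least-squares clustering. \emph{Algorithmica} 20, 61--76.
\item Bickel, P. J. and Levina, E. (2004). Some theory for Fisher's linear discriminant function, `naive Bayes', and some alternatives when there are many more variables than observations. \emph{Bernoulli} 10, 989--1010.
\item Chan, Y.-B. and Hall, P. (2009). Scale adjustments for classifiers in high-dimensional, low sample size settings. \emph{Biometrika} 96, 469--478.
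\item Csik\'os, B. (1998). On the volume of the union of balls. \emph{Discrete Comput. Geom.} 20, 449--461.
\item Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: ridge regression and classification. \emph{Ann. Statist.} 46, 247--279.
\item Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53, 281--301.
\item Lapidoth, A. (1996). Nearest neighbor decoding for additive non-Gaussian noise channels. \emph{IEEE Trans. Inform. Theory} 42, 1520--1529.
\item McCann, R. J. (1997). A convexity principle for interacting gases. \emph{Adv. Math.} 128, 153--179.
\item Merhav, N. (2019). Error exponents of typical random codes for the colored Gaussian channel. \emph{IEEE Trans. Inform. Theory} 65.
\item Merhav, N., Kaplan, G., Lapidoth, A. and Shamai, S. (1994). On information rates for mismatched decoders. \emph{IEEE Trans. Inform. Theory} 40, 1953--1967.
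\item Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, no.~82.
\item Thrampoulidis, C., Oymak, S. and Soltanolkotabi, M. (2020). Theoretical insights into multiclass classification: a high-dimensional asymptotic view. arXiv:2011.07729.
\end{list}}

\end{document}
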